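# Delay-Adaptive Boundary Control with Regret of Optimal Order for Hyperbolic PDE-ODE and Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the extra quadratic cost, or regret, caused by an unknown input delay over a horizon $T$. The plant is linear, known and driven by white noise. It has one input, one noisy output and finitely many unstable modes, and it satisfies controllability, observability and high-frequency conditions. The delay is constant and lies in a known interval of arbitrary length, throughout which feedback is assumed to be useful. We prove that certainty-equivalence control with a batch least-squares identifier attains the minimax order of the regret. It measures neither the plant state nor the actuator state, and it uses no probing. Let $J(D)$ be the optimal average cost for a known delay $D$, and suppose that $J'>0$ on the interval. Then the minimax regret is bounded for a $2\times2$ hyperbolic PDE-ODE cascade with reflection gain below one and a sensor on the returning wave. It is of order $\log\log T$ for a reaction-diffusion equation with Neumann actuation and a collocated sensor. It is of order $\log T$ for strictly proper ODE plants, and also whenever $J'$ has a zero in the interval. The lower bounds hold for all causal controllers.

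## I. Introduction

### A. Delay-adaptive control of PDEs

Coupled transport equations describe canals, traffic and vibrating cables [2]. Backstepping stabilizes them together with an attached ODE [3], small actuation delays can be tolerated when the reflections are weak enough [4], and long known delays can be compensated by prediction [5].

For an unknown delay, the Lyapunov designs in [6], [7] are global when the actuator state, that is, the profile of the signal inside the delay line, is measured. When it is only estimated, the result of [6] is local. Finite-dimensional plants can also be stabilized by periodic feedback [8].

Our starting point is the work of Wang and Diagne [1] on a $2\times2$ hyperbolic PDE-ODE cascade. Using batch least squares [9], they identify the delay exactly in finite time, after which the adaptive and nominal laws coincide. Ignorance of the delay therefore has only a one-time cost. Their result requires noise-free measurement of the whole plant state and of the actuator state, and they leave output feedback open. The recent design [10] also measures the actuator state.

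We ask whether the cost remains finite when only one noisy boundary signal is measured.

### B. Regret in adaptive control and estimation of delays

Under persistent noise, the cost of learning usually grows without bound. It is logarithmic in self-tuning regulation [11], and it can be of order $\sqrt T$ in linear-quadratic control [12], [13]. For compact, affinely parameterized LQG families, [14] classifies the minimax regret as bounded, logarithmic, polynomial or linear. A real-valued delay is not an affine parameter, and these results do not cover it.

Delays are known to be unusual statistical parameters. In uncontrolled stationary stochastic delay equations, they can be estimated faster than $T^{-1/2}$, up to the rate $1/T$ [15], [16]. In adaptive control, however, the estimate changes the signal from which it is computed, the loop may initially be unstable, and the controller may buy information by probing.

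### C. Contributions

Table I summarizes the results under the assumptions of Section II.

**Table I. Rates when $J'>0$ on the delay interval**

| Plant and sensor | Delay error at time $t$ | Minimax regret |
|---|---|---|
| Hyperbolic PDE-ODE, returning wave | $O(1/t)$ | bounded |
| Reaction-diffusion, collocated | $O((t\log t)^{-1/2})$ | $\asymp\log\log T$ |
| Strictly proper ODE | $O(t^{-1/2})$ | $\asymp\log T$ |

- We give a global output-feedback counterpart of [1] in the presence of noise, with no actuator-state measurement and a weaker reflection condition.
- We determine the minimax order of the regret for every plant in the class. It depends only on the high-frequency decay of the transfer function and on whether $J'$ vanishes. To our knowledge, no such characterization was available for a real-valued delay, even for ODE plants.
- One least-squares design attains the optimal order in every case. Probing cannot improve that order.

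The mechanism is as follows. Where $J'>0$, the optimal control is as rough as Brownian motion. A hyperbolic plant carries this roughness to the sensor, where it reveals small time shifts. Diffusion smooths it by exactly the critical amount.

Several ingredients are borrowed. The nominal design is Wiener–Hopf theory with prediction [17]–[19]. The dwell-time argument comes from supervisory control [20], and the localization of the estimator follows [21]. The lower bound combines an Assouad-type prior with the idea, used in [13], that extra information must be paid for in regret.

### D. Organization

Section II states the problem. Sections III and IV construct the nominal and adaptive controllers. Section V proves the upper and lower bounds, and Section VI applies them to specific plants. Section VII concludes.

### E. Notation

- $\mathcal H$ is the class of functions analytic and bounded on some half-plane $\operatorname{Re}s>-\epsilon$. The class $\mathcal H_2$ consists of Laplace transforms of functions $f$ with $e^{\epsilon t}f\in L^2(\mathbb R_+)$ for some $\epsilon>0$.
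- $\langle s\rangle=1+|s|$ and $F^\sim(s)=F(-s)^\top$. The $L^2$ norm of the impulse response of $F$ is $\|F\|_2$.
- Signals are real and vanish for $t<0$. We write $Ff$ for the output of the causal filter $F$, a dot for the distributional derivative, and $\|f\|_{(a,b)}$ for the $L^2(a,b)$ norm.
- $\xi=O_*(a)$ means $\mathbb E|\xi|^n\le C_na^n$ for every $n$. Such bounds can be added and multiplied.
- Positive constants $c,C$ may depend on the plant, its initial state, the delay bounds and the design parameters. They do not depend on time or on $D$.

## II. Problem Formulation

Consider the plant of [1], with noise and one boundary measurement:

$$
\begin{aligned}
dX&=(\mathsf AX+\mathsf Bw(0,t))\,dt+\Sigma_0\,dW_1,\\
z_t&=-q_1z_x+d_1z+d_2w,\qquad w_t=q_2w_x+d_3z+d_4w,\\
z(0,t)&=\mathsf CX-pw(0,t),\qquad w(1,t)=c_0U(t-D)+qz(1,t),\\
dY&=z(1,t)\,dt+dW_2 .
\end{aligned}\tag{1}
$$

Here $x\in[0,1]$, $q_1,q_2>0$, and $W=(W_1,W_2)$ is a finite-dimensional standard Brownian motion.

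We treat (1) as an instance of

$$
d\mathbf x=(\mathcal A\mathbf x+\mathcal BU(t-D))\,dt+\Sigma\,dW_1,\qquad dY=\mathcal C\mathbf x\,dt+dW_2 ,\tag{2}
$$

with deterministic initial state $\mathbf x_0$. The triple $(\mathcal A,\mathcal B,\mathcal C)$ belongs to a well-posed linear system [22] on a separable Hilbert space, with scalar transfer function $G$, and $\Sigma$ is bounded. Put

$$
H=(s-\mathcal A)^{-1}\mathcal B,\quad H_1=(s-\mathcal A)^{-1}\Sigma,\quad H_0=(s-\mathcal A)^{-1}\mathbf x_0,\quad G_i=\mathcal CH_i .
$$

Identifying free responses with their transforms, we read (2) as

$$
\mathbf x=He^{-sD}U+H_1\dot W_1+H_0,\qquad \dot Y=Ge^{-sD}U+G_1\dot W_1+\dot W_2+G_0 .\tag{3}
$$

A controller is *admissible* if it computes $U\in L^2_{\rm loc}$ causally from $Y$ and, possibly, an independent random seed. Let $\zeta=(\mathbf x,U(\cdot-D))$. Define the optimal known-delay cost and the regret by

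$$
J(D)=\inf_{\rm admissible}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\|\zeta\|^2_{(0,T)},\qquad R_T(D)=\mathbb E\|\zeta\|_{(0,T)}^2-TJ(D).\tag{4}
$$

**Assumption 1.** The state space is the direct sum of two closed invariant subspaces. On one, the semigroup is exponentially stable. The other has finite dimension $n_u\ge0$, and the restriction $A_u$ of $\mathcal A$ to it has spectrum in $\operatorname{Re}s\ge0$. This part is controllable from $U$, controllable from $W_1$, and observable from $Y$.

**Assumption 2.** $H_1$ and $G_1$ are $O(1/|s|)$ as $|s|\to\infty$ in some half-plane $\operatorname{Re}s>-\epsilon$, and $G\not\equiv0$. As $|\omega|\to\infty$, either $|G(\mathrm i\omega)|\asymp|\omega|^{-\gamma}$ with $0\le\gamma\le\frac12$, or $G(\mathrm i\omega)=O(|\omega|^{-\gamma})$ with $\gamma>\frac12$.

**Assumption 3.** The delay lies in a known interval $\mathcal D=[\underline D,\overline D]$ with $0<\underline D<\overline D$. The function $J$ is not constant on $[\overline D,\infty)$.

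The last condition says that feedback is still useful at the longest delay. Theorem 1 shows that it is automatic when $n_u>0$.

Our goal is to make $R_T(D)$ as small as possible without knowing $D$ or $\mathbf x_0$.

## III. Nominal Delay-Compensated Control Design

This section uses Assumptions 1 and 2. Lemmas 1–3 are proved in the Appendix. We fix $\mu\in(0,\frac12)$ so small that all half-plane estimates below hold on $\operatorname{Re}s\ge-2\mu$.

### A. First Step: Normalization of the Input and the Measurement

Let $m=\det(s-A_u)/(s+1)^{n_u}$.

**Lemma 1 (Spectral factors).** There are scalar functions $\Delta_f,\Delta_c$, which belong to $\mathcal H$ together with their inverses, such that $\Delta_f=1+O(\langle s\rangle^{-1})$ and

$$
\theta=\frac{m\,(G_1,\ 1)}{\Delta_f},\qquad \Theta=\frac{m}{\Delta_c}\binom H1,\qquad b=\frac{mG}{\Delta_c\Delta_f}\tag{5}
$$

belong to $\mathcal H$ and satisfy $\theta\theta^\sim=\Theta^\sim\Theta=1$. Moreover:

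- $\theta$ has a right inverse in $\mathcal H$, and $\Theta$ has a left inverse in $\mathcal H$.
- $b$ and $m$ have no common zero.
- $m(HG_1-GH_1)\in\mathcal H$, while $mH_0$, $mG_0$ and $m(HG_0-GH_0)$ belong to $\mathcal H_2$.

The controller can compute the signals

$$
V=\Delta_cU,\qquad \sigma=bV,\qquad \dot Z=\Delta_f^{-1}\dot Y,\qquad \dot M=m\dot Z.\tag{6}
$$

By (3), they satisfy

$$
dM=\sigma(t-D)\,dt+dN,\qquad \dot N=\theta\dot W+mG_0/\Delta_f.\tag{7}
$$

The process $N$ depends on neither the controller nor $D$. Let $\mathcal F_t$ be generated by the seed and by $N$ up to time $t$. Solving (7) in steps of length $\underline D$ shows that $Y$ and $U$ are $\mathcal F_t$-adapted.

**Lemma 2 (The filtered noise).**

(a) For $\varphi\in L^2(\mathbb R_+)$, we have $c\|\varphi\|^2\le\operatorname{Var}\int\varphi\,dN\le\|\varphi\|^2$.

(b) Let the row $F$ have a two-sided impulse response $f$ with $\|e^{\mu|t|}f\|_{L^2}\le C$. Suppose that the impulse response of $F\theta^\sim$ vanishes for $t>\ell$, where $\ell\ge0$. Then $\chi(t)=\int_0^\infty f(t-\tau)\,dW(\tau)$ satisfies $\mathbb E[\chi(t)\mid\mathcal F_{t-\ell}]=O_*(e^{-\mu t})$ for $t\ge\ell$.

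(c) $dN=d\bar N+r\,dt$, where $\bar N$ is an $\mathcal F_t$-Brownian motion, $r$ is adapted, and $\|r\|:=\|r\|_{(0,\infty)}=O_*(1)$.

### B. Second Step: The Predictor Gains

By Hermite interpolation at the zeros of $m$, choose $K^\circ$, a real polynomial of degree less than $n_u$ divided by $(s+1)^{n_u+1}$, such that $(1+bK^\circ)/m\in\mathcal H$. Take $K^\circ=0$ if $n_u=0$. Define

$$
\mathsf H=\begin{pmatrix}H_1&0\\0&0\end{pmatrix},\qquad F^\circ=\mathsf H+\frac{\Theta K^\circ\theta}{m},\qquad \Psi=\Theta^\sim F^\circ\theta^\sim .\tag{8}
$$

Let $\psi$ be the inverse Fourier transform of $\Psi$, and let $\kappa^\circ$ be the causal impulse response of $K^\circ/m$. For a trial delay $\ell\ge0$, put

$$
\kappa=\kappa^\circ-\psi,\qquad K_\ell=m\int_0^\infty\kappa(t+\ell)e^{-st}dt,\qquad P_\ell=\frac{1+be^{-s\ell}K_\ell}{m}.\tag{9}
$$

The integral is continued analytically from large $\operatorname{Re}s$.

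**Lemma 3 (Properties of the gains).** We have $F^\circ\in\mathcal H_2$, and $\kappa$ is locally Hölder continuous of order $9/10$. Uniformly for bounded $\ell$, we have $K_\ell,P_\ell\in\mathcal H$ and

$$
e^{-s\ell}K_\ell=K^\circ+mS_\ell,\qquad S_\ell=-\int_0^\infty\psi e^{-st}dt-\int_0^\ell\kappa e^{-st}dt\in\mathcal H\cap\mathcal H_2,\tag{10}
$$

$$
K_\ell=\frac{\kappa(\ell)}{s+1}+O(\langle s\rangle^{-19/10}),\qquad P_\ell=1+O(\langle s\rangle^{-1}),\tag{11}
$$

$$
\partial_\ell K_\ell=sK_\ell-\kappa(\ell)m=O(\langle s\rangle^{-9/10}),\qquad \partial_\ell P_\ell=-\kappa(\ell)be^{-s\ell}.\tag{12}
$$

### C. Third Step: Error Coordinates

Introduce the control error and the prediction error

$$
\eta_\ell=P_\ell V-K_\ell\dot Z,\qquad \dot N_\ell=m\dot Z-be^{-s\ell}V .\tag{13}
$$

Note that $N_D=N$. Since $mP_\ell-be^{-s\ell}K_\ell=1$, the inverse transformation is

$$
V=m\eta_\ell+K_\ell\dot N_\ell,\qquad \dot Z=be^{-s\ell}\eta_\ell+P_\ell\dot N_\ell .\tag{14}
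$$

The errors for two trial delays are therefore related by

$$
\eta_\ell=(1+\varepsilon_{\ell,\ell'})\eta_{\ell'}+g_{\ell,\ell'}\dot N_{\ell'},\tag{15}
$$

where $\varepsilon_{\ell,\ell'}=bK_\ell(e^{-s\ell}-e^{-s\ell'})$ and $g_{\ell,\ell'}=P_\ell K_{\ell'}-K_\ell P_{\ell'}$. By (11) and (12),

$$
|\varepsilon_{\ell,\ell'}|\le C\min\{|\ell-\ell'|,\langle s\rangle^{-1}\},\qquad |g_{\ell,\ell'}|\le C|\ell-\ell'|\langle s\rangle^{-9/10}.\tag{16}
$$

### D. Optimality of the Nominal Control

Write $\eta=\eta_D$ and $\mathcal E_T(D)=\mathbb E\|\eta\|^2_{(0,T)}$. The nominal law is $\eta=0$. Let $\zeta^{\rm nom}$ be the trajectory that it produces from the same initial state and noise.

**Theorem 1.** The function $J$ is continuously differentiable, and $J'(D)=\kappa(D)^2$. For $T\ge D$, every admissible controller satisfies

$$
c\,\mathcal E_{T-D}(D)-C\le R_T(D)\le2\mathcal E_{T-D}(D)+C .\tag{17}
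$$

The last condition of Assumption 3 is equivalent to $K_\ell\not\equiv0$ for all $\ell\in\mathcal D$. It holds if $n_u>0$.

*Proof.* By (14) and (10), $e^{-sD}V=K^\circ\dot N+m(e^{-sD}\eta+S_D\dot N)$. Substitution in (3) gives

$$
\zeta=\zeta^{\rm nom}+\Theta e^{-sD}\eta,\qquad \zeta^{\rm nom}=F_D\dot W+\zeta_0,\qquad F_D=F^\circ+\Theta S_D\theta .\tag{18}
$$

The deterministic term is

$$
\zeta_0=(1+bK^\circ)\binom{H_0}0+\frac{K^\circ m}{\Delta_c\Delta_f}\binom{HG_0-GH_0}{G_0}+\Theta S_D\frac{mG_0}{\Delta_f}.
$$

Both $\zeta_0$ and $F_D$ belong to $\mathcal H_2$, so $\mathbb E\|\zeta^{\rm nom}\|^2_{(0,T)}=T\|F_D\|_2^2+O(1)$. Also,

$$
\|F_D\|_2^2=\|F^\circ\|_2^2-\|\Psi\|_2^2+\|\Psi+S_D\|_2^2=\text{const}+\int_0^D\kappa^2,
$$

because $\Psi+S_D$ has impulse response $\psi1_{t<0}-\kappa1_{[0,D]}$.

Put $f=1_{[0,T]}\eta(\cdot-D)$. Lemma 1 gives $c\|f\|\le\|\Theta f\|_{(0,T)}\le\|f\|$. We may assume $\mathbb E\|f\|^2<\infty$, since otherwise the cost is infinite. The cross term in the cost is

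$$
\langle\zeta^{\rm nom},\Theta f\rangle_{(0,T)}=\langle\zeta_0,\Theta f\rangle_{(0,T)}+\langle\Theta^\sim F_D\dot W,f\rangle-\langle F_D\dot W,\Theta f\rangle_{(T,\infty)} .
$$

Each term on the right has expectation at most $C(\mathbb E\|f\|^2)^{1/2}$ in modulus. This is clear for the first. For the second, $f(t)$ is $\mathcal F_{t-D}$-measurable and $\Theta^\sim F_D\theta^\sim=\Psi+S_D$, so Lemma 2(b) applies. For the third, use $\|e^{\mu(t-T)}\Theta f\|\le C\|f\|$ and the bounded variance of $F_D\dot W$.

This proves (17) with $\|F_D\|_2^2$ in place of $J(D)$. Since $\eta=0$ is admissible, it follows that $J(D)=\|F_D\|_2^2$.

Finally, $K_\ell\equiv0$ exactly when $\kappa$ vanishes on $[\ell,\infty)$. This is impossible if $m$ has a zero, because $P_\ell\in\mathcal H$. ∎

In particular, $TJ(D)$ is within a constant of the optimal finite-horizon cost for a known delay.

## IV. Delay-Adaptive Controller

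### A. Control Law and Update Times

The estimate is updated at the times $t_k=kT_0$. We apply the nominal law with $D$ replaced by its estimate:

$$
U=\Delta_c^{-1}V,\qquad V(t)=\big[(1-P_\ell)V+K_\ell\dot Z\big](t)\Big|_{\ell=\hat D_k},\qquad t\in[t_k,t_{k+1}).\tag{19}
$$

The filters act on the entire past, so (19) says that $\eta_{\hat D_k}=0$ on $[t_k,t_{k+1})$.

The dwell time is any $T_0\ge T_*$. The threshold $T_*\ge\max\{1,\overline D\}$ depends only on the known plant and on $\mathcal D$. It is fixed by two conditions, given in the proofs of Lemmas 5 and 7.

### B. Least-Squares Identifier for the Unknown Delay

The least-squares criterion for (7) is

$$
\mathcal L_k(\ell)=\frac12\int_0^{t_k}\sigma(t-\ell)^2dt-\int_0^{t_k}\sigma(t-\ell)\,dM(t).\tag{20}
$$

Let $\mathcal D_k$ be the uniform grid of $k^9+1$ points in $\mathcal D$, including its endpoints. The exponent is chosen for convenience. Take any $\hat D_0\in\mathcal D$, and for $k\ge1$ set

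$$
\hat D_k=\text{the smallest minimizer of }\mathcal L_k\text{ on }\mathcal D_k .\tag{21}
$$

**Proposition 1 (Existence of solutions).** The closed loop (2), (19), (21) has a unique solution on $\mathbb R_+$, and the controller is admissible.

*Proof.* The input up to time $t$ determines $Y$ up to time $t+\underline D$. Between updates, (19) is a linear Volterra equation for $V$. By (11), its kernel is in $L^2$ and its forcing is in $L^2_{\rm loc}$. The solution is thus constructed step by step. ∎

## V. Main Result

Assumptions 1–3 now hold. Define

$$
\phi(h)=\begin{cases}h^{1+2\gamma},&\gamma<\frac12,\\ h^2(1+\log_+(1/h)),&\gamma=\frac12,\\ h^2,&\gamma>\frac12,\end{cases}\qquad I_D(h)=h^2+J'(D)\phi(h).\tag{22}
$$

Let $\delta_D(k)$ be the solution of $kI_D(\delta)=1$. Then $\delta_D(k)\le k^{-1/2}$. The ratio $I_D(h)/h$ is nondecreasing, and $I_D(h)/h^2$ is nonincreasing.

Write $h_k=|\hat D_k-D|$ and $\nabla_\ell f=f(\cdot-\ell)-f(\cdot-D)$. Put

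$$
Q_k(\ell)=\|\nabla_\ell\sigma\|^2_{(0,t_k)},\qquad \mathcal M_k(\ell)=\int_0^{t_k}\nabla_\ell\sigma\,d\bar N .
$$

Equation (7), Lemma 2(c) and Young's inequality give

$$
\Big|\mathcal L_k(\ell)-\mathcal L_k(D)-\tfrac12Q_k(\ell)+\mathcal M_k(\ell)\Big|\le\tfrac18Q_k(\ell)+2\|r\|^2 .\tag{23}
$$

For every admissible controller, (14) gives

$$
\sigma=\bar\sigma+\tilde\sigma,\qquad \bar\sigma=bK_D\dot{\bar N},\qquad \tilde\sigma=bm\eta+bK_Dr .\tag{24}
$$

**Lemma 4 (Information in the nominal signal).** Uniformly in $D\in\mathcal D$ and $0<h\le\overline D$,

$$
\|bK_D(1-e^{-sh})\|_2^2\asymp I_D(h).
$$

*Proof.* The integral of $\omega^2|bK_D(\mathrm i\omega)|^2$ over $|\omega|\le1/\overline D$ is continuous in $D$. It is positive, because $bK_D$ is analytic and not identically zero. Hence the norm in question is at least $ch$.

Assumption 2 gives $\|b(1-e^{-sh})/(s+1)\|_2^2\asymp\phi(h)$. For the upper bound, integrate $\langle\omega\rangle^{-2-2\gamma}\min\{1,\omega^2h^2\}$. For the lower bound, restrict to $|\omega|\le1/h$.

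The remainder in (11) contributes at most $Ch$ to the norm. Thus the norm lies between $\max\{ch,\ c|\kappa(D)|\sqrt{\phi(h)}-Ch\}$ and $C|\kappa(D)|\sqrt{\phi(h)}+Ch$. ∎

Lemmas 5–8 concern the controller (19), (21). They use the fading-memory norm

$$
[f]_k=\big\|e^{\mu(t-t_k)}1_{[0,t_k]}f\big\|_{H^{1/3}(\mathbb R)} .
$$

Multiplication by the indicator of an interval is bounded on $H^{1/3}(\mathbb R)$, uniformly in the interval [23]. This has three consequences.

**(N1)** Let $F$ be analytic on $\operatorname{Re}s>-2\mu$. If $|F|\le1$, then $[Ff]_k\le C[f]_k$. If $|F|\le\langle s\rangle^{-1/3}$, then $[Ff]_k\le C\|f\|_{(0,t_k)}$. These constants do not depend on $T_0$. Indeed, causality allows us to truncate $f$ at $t_k$, and the weight turns $F$ into the Fourier multiplier $F(\mathrm i\omega-\mu)$.

**(N2)** $\Xi_k:=[(s+1)^{-9/10}\dot N]_k=O_*(1)$. The same argument bounds its second moment by $C+C\int\langle\omega\rangle^{2/3-9/5}d\omega<\infty$, and it is the norm of a Gaussian element.

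**(N3)** For $\ell,\ell'\in\mathcal D$,

$$
\|f(\cdot-\ell)-f(\cdot-\ell')\|^2_{(0,t_k)}\le C|\ell-\ell'|^{2/3}\sum_{j\le k}[f]_j^2 .
$$

To see this, split $f$ over the update intervals and apply the $H^{1/3}$ translation estimate to each piece. The shifted pieces have bounded overlap.

We also use an elementary inequality. If $f$ vanishes before time $a$, telescoping gives

$$
h\|f\|_{(a,a+\tau)}\le(\tau+h)\|f-f(\cdot-h)\|_{(a,a+\tau)} .\tag{25}
$$

Put $\Omega_k=[\eta]_k$. A superscript "max" denotes the maximum over indices up to $k$.

**Lemma 5 (Pathwise estimates).** For $k\ge0$,

$$
\|\eta\|_{(t_k,t_{k+1})}\le Ch_k(\Omega_k+\Xi_{k+1}),\qquad \Omega_{k+1}\le\tfrac12\Omega_k+Ch_k(\Omega_k+\Xi_{k+1}).\tag{26}
$$

For $k\ge1$,

$$
h_k\Omega_k\le C\Xi_k^{\max}+Ck\,Q_k(\hat D_k)^{1/2}.\tag{27}
$$

*Proof.* Let $\ell=\hat D_k$. Let $\eta^-$ and $\eta^+$ be the restrictions of $\eta$ to $[0,t_k)$ and $[t_k,t_{k+1})$. On the latter interval, (15) gives

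$$
(1+\varepsilon_{\ell,D})\eta^+=-\varepsilon_{\ell,D}\eta^--g_{\ell,D}\dot N .\tag{28}
$$

By (16), $|(1+\varepsilon_{\ell,D})^{-1}|\le2$ on a fixed right half-plane. This inverse is therefore uniformly bounded in $H^{1/3}$ on intervals of length $T_0$. Hence $[\eta^+]_{k+1}\le Ch_k(\Omega_k+\Xi_{k+1})$. Also, $[\eta^-]_{k+1}=e^{-\mu T_0}\Omega_k$. Thus every $\Omega_k$ is finite, and (26) holds once $e^{-\mu T_0}\le\frac12$.

Next, use (15) in the other direction:

$$
\eta=(1+\varepsilon_{D,\ell})\eta_\ell+g_{D,\ell}(\dot N-\nabla_\ell\sigma).
$$

Because $\eta_\ell$ vanishes on $[t_k,t_{k+1})$, we have $[\eta_\ell]_{k+1}=e^{-\mu T_0}[\eta_\ell]_k$. By (15) and (N1), $[\eta_\ell]_k\le C(\Omega_k+\Xi_k)$. It follows that

$$
\Omega_{k+1}\le C_0e^{-\mu T_0}\Omega_k+C_0\big(\Xi_k+\Xi_{k+1}+\|\sigma\|_{(0,t_{k+1})}\big),
$$

where $C_0\ge1$ is independent of $T_0$ and $\mathbf x_0$. Our first condition on $T_*$ is $C_0e^{-\mu T_*}\le\frac12$.

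Iterating up to index $k-1$, and then using (26) once, gives

$$
\Omega_k\le C\big(\Xi_k^{\max}+\|\sigma\|_{(0,t_{k-1})}\big).
$$

Since $T_0\ge\overline D$, inequality (25) gives $h_k\|\sigma\|_{(0,t_{k-1})}\le t_kQ_k(\hat D_k)^{1/2}$. This proves (27). ∎

Let $\ell_k$ be a point of $\mathcal D_k$ nearest to $D$.

**Lemma 6 (Polynomial growth).** We have $\Omega_k=O_*(k^2)$, $Q_k(\ell_k)=O_*(1)$ and $Q_k(\hat D_k)=O_*(\log2k)$.

*Proof.* Define

$$
\Gamma_k=2\|r\|^2+\max_{\ell\in\mathcal D_k}\big(|\mathcal M_k(\ell)|-\tfrac18Q_k(\ell)\big)_+ .
$$

The exponential supermartingale bound gives $\mathbb E\exp(\pm\frac14\mathcal M_k-\frac1{32}Q_k)\le1$. A union bound over the grid then yields $\Gamma_k=O_*(\log2k)$. By (23) and the minimizing property of $\hat D_k$,

$$
Q_k(\hat D_k)\le3Q_k(\ell_k)+8\Gamma_k .\tag{29}
$$

Equation (14) gives $[\sigma]_j\le C(\Omega_j+\Xi_j)$. Since $|\ell_k-D|\le Ck^{-9}$, (N3) implies

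$$
Q_k(\ell_k)^{1/2}\le Ck^{-5/2}(\Omega_k^{\max}+\Xi_k^{\max}).\tag{30}
$$

Substituting (27), (29) and (30) in (26), we obtain

$$
\Omega_{k+1}\le\big(\tfrac12+Ck^{-3/2}\big)\Omega_k^{\max}+C\big(\Xi^{\max}_{k+1}+k\sqrt{\Gamma_k}\big).
$$

Beyond a deterministic index, the first factor is at most $\frac34$. The earlier indices are controlled by (26). Hence

$$
\Omega_k^{\max}\le C\Big(\Xi_k^{\max}+k\max_{j\le k}\sqrt{\Gamma_j}\Big)=O_*(k^2).
$$

Here we used that the maximum of $k$ variables that are uniformly $O_*(1)$ is $O_*(k^{1/2})$. The other claims follow from (30) and (29). ∎

**Lemma 7 (Excitation without probing).** Both $h_k^2$ and $\Omega_k^2$ are $O_*(k^{-1}\log2k)$.

*Proof.* The norms $\|bK_\ell\|_2$ are bounded below on $\mathcal D$, and the corresponding impulse responses have uniformly small tails. Our second condition on $T_*$ is that their $L^2(0,T_*/2)$ norms be bounded below.

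Condition on $W$ up to time $t_j$. On $[t_j,t_{j+1})$, the loop is linear with a fixed estimate. Thus $\sigma$ is the sum of a known signal and a centered Gaussian signal $\sigma^{\rm new}$ that vanishes before $t_j$. From (14), (28) and the identity $(1+\varepsilon_{\ell,D})K_D-mg_{\ell,D}=K_\ell$, we obtain on this interval

$$
(1+\varepsilon_{\hat D_j,D})\sigma^{\rm new}=bK_{\hat D_j}\,\theta(1_{t>t_j}\dot W).
$$

By (16) and Lemma 2(a), shifted in time, the conditional mean of $\|\sigma^{\rm new}\|^2_{(t_j,t_{j+1})}$ is at least $c$.

Fix $\ell\in\mathcal D$ and put $h=|\ell-D|$. By (25), the restriction of $\sigma-\sigma(\cdot-h)$ to this interval has a conditional covariance of trace at least $ch^2$. A Gaussian element $\xi$ with any mean and with covariance eigenvalues $\lambda_i$ satisfies

$$
\mathbb Ee^{-\|\xi\|^2}\le\prod_i(1+2\lambda_i)^{-1/2}\le\Big(1+2\sum_i\lambda_i\Big)^{-1/2}.
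$$

Since $Q_k(\ell)\ge\|\sigma-\sigma(\cdot-h)\|^2_{(0,t_{k-1})}$, successive conditioning gives $\mathbb Ee^{-Q_k(\ell)}\le e^{-c(k-1)h^2}$. Consequently,

$$
\mathbb E\exp\max_{\ell\in\mathcal D_k}\big(c(k-1)|\ell-D|^2-Q_k(\ell)\big)\le k^9+1 .
$$

Together with Lemma 6, this proves the bound on $h_k$.

If $\Omega_k=O_*(k^a)$ with $a\ge0$, then (26) improves this to $\Omega_k=O_*(k^{a-1/2}\sqrt{\log2k})$. Starting from $a=2$, finitely many repetitions prove the bound on $\Omega_k$. ∎

**Lemma 8 (Rate of the identifier).** We have $h_k=O_*(\delta_D(k))$.

*Proof.* Write $\delta=\delta_D(k)$. By (24), (N3) and Lemma 7,

$$
\|\tilde\sigma(\cdot-\ell)-\tilde\sigma(\cdot-\ell')\|_{(0,t_k)}\le\Upsilon_k\big(|\ell-\ell'|/\delta\big)^{1/3},\tag{31}
$$

where

$$
\Upsilon_k=C\delta^{1/3}\Big(\|r\|^2+\sum_{j\le k}\Omega_j^2\Big)^{1/2}=O_*(k^{-1/6}\log2k)=O_*(1).
$$

Let $\mathsf K_\ell$ be the operator on $L^2(0,t_k)$ with transfer function $bK_D(e^{-s\ell}-e^{-sD})$. Its operator norm is bounded. Lemma 4 and the exponential decay of its impulse response give the Hilbert–Schmidt estimates

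$$
\|\mathsf K_\ell-\mathsf K_{\ell'}\|_{\rm HS}^2\le CkI_D(|\ell-\ell'|),\qquad \|\mathsf K_\ell\|^2_{\rm HS}\ge ckI_D(|\ell-D|)-C .\tag{32}
$$

Put $\bar Q(\ell)=\|\nabla_\ell\bar\sigma\|^2_{(0,t_k)}$, whose mean is $\|\mathsf K_\ell\|_{\rm HS}^2$. The fields $\mathcal M_k$ and $\bar Q-\mathbb E\bar Q$ vanish at $D$. Their increments between $\ell$ and $\ell'$ are

$$
O_*\Big(\sqrt{kI_D(|\ell-\ell'|)}+(|\ell-\ell'|/\delta)^{1/3}\Big).\tag{33}
$$

For $\mathcal M_k$, this follows from (31), (32) and the Burkholder–Davis–Gundy inequality. An increment of the second field is a centered Gaussian quadratic form with variance $2\|\mathsf K_\ell^*\mathsf K_\ell-\mathsf K_{\ell'}^*\mathsf K_{\ell'}\|^2_{\rm HS}$. For such forms, all moments are controlled by the variance.

Fix $y\ge1$ and put $\Lambda=kI_D(y\delta)$, so that $\Lambda\ge y$. If $|\ell-\ell'|=uy\delta$ with $u\le4$, then (33) is $O_*(u^{1/3}\sqrt\Lambda)$. By Kolmogorov's continuity criterion, the maximum modulus of each field over the grid points with $|\ell-D|\le2y\delta$ is $O_*(\sqrt\Lambda)$.

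On this set, (31) gives $Q_k\ge\frac12\bar Q-\Upsilon_k^2(2y)^{2/3}$. Hence (23) and (32) imply

$$
\min_{\ell\in\mathcal D_k:\ y\delta\le|\ell-D|\le2y\delta}\big(\mathcal L_k(\ell)-\mathcal L_k(D)\big)\ge c\Lambda-O_*(\Lambda^{2/3}).
$$

On the other hand, $\mathcal L_k(\ell_k)-\mathcal L_k(D)=O_*(1)$, by (23), Lemma 6 and the Burkholder–Davis–Gundy inequality. Therefore, for every $n$,

$$
\mathbb P(y\delta\le h_k\le2y\delta)\le C_n\Lambda^{-n/3}\le C_ny^{-n/3}.
$$

Summing over $y=1,2,4,\dots$ proves the claim. ∎

The next two lemmas apply to all admissible controllers.

**Lemma 9 (Sensitivity of the optimal law).** There are $h_*,c_1,C_1>0$ with the following property. Let $\ell,D\in\mathcal D$ with $h=|\ell-D|\le h_*$. Let $\tau\ge1$ and $0\le\tau'\le\tau/2$. Then

$$
c_1h\sqrt\tau\le\|g_{\ell,D}\dot N\|_{(\tau',\tau)}\le C_1h\sqrt\tau\tag{34}
$$

except with probability at most $C/\tau$.

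*Proof.* By (12) and dominated convergence, $\partial_\ell g_{\ell,D}$ is jointly continuous in $(\ell,D)$ for the norm $\|\cdot\|_2$. Moreover,

$$
\partial_\ell g_{\ell,D}\big|_{\ell=D}=\kappa(D)-sK_DP_D .
$$

If this function vanished identically, setting $s=0$ would give $\kappa(D)=0$. Then $K_D\equiv0$, contrary to Assumption 3. Compactness now gives $\|g_{\ell,D}\|_2\asymp h$ for $h\le h_*$.

By Lemma 2(a) and (16), the norm in (34) has second moment between $h^2(c\tau-C)$ and $Ch^2\tau$. It is the norm of a Gaussian element whose covariance has operator norm at most $Ch^2$. The Gaussian Poincaré inequality bounds its variance by $Ch^2$, and Chebyshev's inequality finishes the proof. ∎

A single probing signal can distinguish delays at many scales. The following lemma accounts for its energy only once across all of them.

**Lemma 10 (The cost of learning successive digits).** There are constants $L\ge4$ and $\epsilon,c>0$ with the following property. Let $[D^0,D^0+a]\subset\mathcal D$ with $0<a\le h_*$, and put $a_j=aL^{-j}$. Let $1\ge v_1\ge\dots\ge v_n>0$ satisfy $v_{j+1}\ge v_j/2$ and

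$$
v_jI_D(a_j)\le\Big(2+\max_{\mathcal D}J'\Big)a_j^2\qquad\text{for all }D\in[D^0,D^0+a].\tag{35}
$$

Put $\tau_j=\epsilon v_j/a_j^2$, and suppose that $\tau_1\ge1+\overline D$. Then every admissible controller satisfies

$$
\sup_{D\in[D^0,D^0+a]}\mathcal E_{\tau_n}(D)\ge c\sum_{j\le n}v_j-1 .
$$

*Proof.* Take $L=\max\{4,8C_1/c_1\}$. Let $\beta_1,\dots,\beta_n$ be independent fair bits, and put

$$
D^j=D^0+\sum_{i\le j}\beta_ia_i,\qquad D=D^n .
$$

Let $\mathcal E$ be the mean of $\mathcal E_{\tau_n}(D)$ under this prior. We may assume that it is finite. Put $\tau_0=0$ and $\mathcal T_j=(\tau_{j-1},\tau_j)$, and note that $\tau_j\ge2\tau_{j-1}$.

*Step 1: A small control error reveals the bits.* Set $\hat\beta_j=1$ if

$$
\|\eta_{D^{j-1}}\|_{\mathcal T_j}>\tfrac12c_1a_j\sqrt{\tau_j},
$$

and $\hat\beta_j=0$ otherwise. This test uses only the earlier bits, the seed and the measurements up to $\tau_j$. Let $\pi_j=\mathbb P(\hat\beta_j\ne\beta_j)$.

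The difference $D-D^{j-1}$ lies in $[a_j,2a_j]$ if $\beta_j=1$, and in $[0,2a_j/L]$ otherwise. By (15) and (16), an error implies that (34) fails or that

$$
\|\eta\|_{\mathcal T_j}+Ca_j\|\eta\|_{(0,\tau_j)}\ge\tfrac14c_1a_j\sqrt{\tau_j}.
$$

Markov's inequality gives

$$
\pi_j\le\frac{C\,\mathbb E\|\eta\|_{\mathcal T_j}^2}{\epsilon v_j}+\frac{C(1+\mathcal E)}{\tau_j}.
$$

Thus, with a constant depending on $\epsilon$,

$$
\sum_{j\le n}v_j\pi_j\le C(1+\mathcal E).\tag{36}
$$

*Step 2: The measurements cannot reveal most bits.* Fix $n'\le n$. Let $\mathbb P$ be the law of the bits, the seed and $M$ on $[0,\tau_{n'}]$. Define a second law $\mathbb Q$ with the same prior and the same controller, but with

$$
dM=\sigma(t-D^{j-1})\,dt+dN'\quad\text{on }\mathcal T_j ,
$$

where $N'$ is an independent Brownian motion. This equation is solved in steps of length $\underline D$.

Under $\mathbb Q$, the bit $\beta_j$ is independent of the earlier bits, the seed and the measurements up to $\tau_j$. The number $\mathsf E$ of errors among the first $n'$ tests is therefore binomial with parameter $\frac12$. Hence $\log\mathbb E_{\mathbb Q}e^{-\mathsf E}\le-n'/3$, and the variational inequality for relative entropy gives

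$$
\sum_{j\le n'}\pi_j\ge\frac{n'}3-\operatorname{KL}(\mathbb P\|\mathbb Q).
$$

A Brownian motion with an adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int u^2$ with respect to Wiener measure [24]. Apply this to $N'$ under $\mathbb P$, conditionally on the bits and the seed. We obtain

$$
\operatorname{KL}(\mathbb P\|\mathbb Q)\le\sum_{j\le n'}\mathbb E\|\nabla_{D^{j-1}}\bar\sigma\|^2_{\mathcal T_j}+\sum_{j\le n'}\mathbb E\|r-\nabla_{D^{j-1}}\tilde\sigma\|^2_{\mathcal T_j}.
$$

By Lemma 4 and (35), each term of the first sum is at most $C_2\epsilon$, where $C_2$ is independent of $\epsilon$. The shifted intervals $\mathcal T_j-D^{j-1}$ cover each time at most twice. By (24), the entire second sum is therefore at most $C(1+\mathcal E)$. Choosing $\epsilon=1/(12C_2)$ gives

$$
\sum_{j\le n'}\pi_j\ge\frac{n'}4-C(1+\mathcal E)\qquad\text{for every }n'\le n .
$$

*Step 3.* Summation by parts against the nonincreasing weights gives

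$$
\sum_jv_j\pi_j\ge\tfrac14\sum_jv_j-C(1+\mathcal E).
$$

Comparison with (36) proves the lemma. ∎

We can now state the main results.

**Theorem 2.** Let Assumptions 1–3 hold and let $T_0\ge T_*$. For every $\mathbf x_0$ and $\hat D_0\in\mathcal D$, the closed loop (2), (19), (21) has the following properties, uniformly in $D\in\mathcal D$.

1. $\|\mathbf x(t)\|+\|U\|_{(t,t+1)}=O_*(1)$ for $t\ge0$.
2. $\hat D_k-D=O_*(\delta_D(k))$.
3. For $T\ge2$,

$$
R_T(D)+\mathbb E\|\zeta-\zeta^{\rm nom}\|^2_{(0,T)}\le C+C\sum_{1\le k\le T}\delta_D(k)^2\le C\log T .\tag{37}
$$

If $\gamma<\frac12$, the left side of (37) is at most $C\log\min\{T,\ 2+1/J'(D)\}$.

*Proof.* By (18) and Lemma 7, $\|\zeta\|_{(t,t+1)}=O_*(1)$. Express $\mathbf x(t+1)$ by variation of constants from a time $\tau\in[t,t+1]$, and average over $\tau$. Well-posedness then gives the first claim. The second claim is Lemma 8.

By (26) and Lemmas 7 and 8, $\|\eta\|_{(t_k,t_{k+1})}=O_*(\delta_D(k))$ for $k\ge1$. The first interval contributes $O_*(1)$. Now (17), (18) and $\delta_D(k)^2\le1/k$ give (37).

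If $\gamma<\frac12$ and $J'(D)>0$, then also $\delta_D(k)^2\le(kJ'(D))^{-\alpha}$ with $\alpha=2/(1+2\gamma)>1$. Splitting the sum at $k=(2+1/J'(D))^{\alpha/(\alpha-1)}$ proves the last claim. ∎

**Theorem 3.** Let Assumptions 1–3 hold, and let $\mathcal D'\subset\mathcal D$ be a closed interval of positive length. Define

$$
\mathcal R_T=\inf_{\rm admissible}\ \sup_{D\in\mathcal D'}R_T(D),
$$

where the controller may depend on $T$, $\mathcal D'$ and $\mathbf x_0$. As $T\to\infty$,

$$
\begin{cases}\mathcal R_T=O(1),&\text{if }\gamma<\frac12\text{ and }\min_{\mathcal D'}J'>0,\\[2pt] \mathcal R_T\asymp\log\log T,&\text{if }\gamma=\frac12\text{ and }\min_{\mathcal D'}J'>0,\\[2pt] \mathcal R_T\asymp\log T,&\text{if }\gamma>\frac12\text{ or }\min_{\mathcal D'}J'=0 .\end{cases}
$$

The controller (19), (21) attains these orders without using $T$, $\mathcal D'$ or $\mathbf x_0$.

*Proof.* The upper bounds follow from Theorem 2. For $\gamma=\frac12$, use

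$$
\delta_D(k)^2\le\frac1{k\,(1+\frac12J'(D)\log k)} .
$$

Theorem 1 gives $\mathcal R_T\ge-C$ in all cases. For the other lower bounds, combine (17) with Lemma 10, taking the largest $n$ for which $\tau_n\le T-\overline D$.

*Case 1: $\gamma\ge\frac12$.* Fix a sufficiently short interval in $\mathcal D'$, and take $v_j=a_j^2/\phi(a_j)$. The hypotheses of Lemma 10 hold, and $n\asymp\log T$. If $\gamma>\frac12$, then $v_j=1$. If $\gamma=\frac12$, then $v_j\asymp1/j$. The sums of the weights are of order $\log T$ and $\log\log T$, respectively.

*Case 2: $J'$ has a zero in $\mathcal D'$.* Choose a subinterval of length $a=T^{-2/5}$ containing that zero, and take $v_j=1$. By Lemma 3, $J'\le CT^{-18/25}$ on this subinterval, whereas $a_j\ge\sqrt{\epsilon/T}$. Since $\phi(h)\le h$ for $h\le1$, condition (35) holds for large $T$. Again $n\asymp\log T$. ∎

## VI. Applications

### A. The Hyperbolic PDE-ODE Cascade

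**Proposition 2.** In (1), let $c_0p\ne0$ and $\mathsf C\neq0$. Let $\Sigma_0$ be invertible, $(\mathsf A,\mathsf B)$ stabilizable and $(\mathsf C,\mathsf A)$ detectable. If the reflection gain satisfies

$$
\rho:=|pq|\,e^{d_1/q_1+d_4/q_2}<1,
$$

then Assumptions 1 and 2 hold with $\gamma=0$.

The proof is in Appendix D. The reflection condition of [1] implies $\rho\le1/\sqrt2$. The damped cable-payload model of the deep-sea construction vessel in [1] satisfies Proposition 2 when noise acts on the payload.

Under Assumption 3, at every delay with $J'(D)>0$, Theorem 2 gives

$$
\hat D_k-D=O_*(1/k),\qquad \mathbb E\int_0^\infty\|\zeta-\zeta^{\rm nom}\|^2dt<\infty .
$$

Thus the one-time cost of adaptation found in [1] survives noise and output feedback.

The condition $J'>0$ can be checked from (8) and (9). We give two cases.

- Suppose that $n_u=1$, with eigenvalue $s_1$. Then $\kappa$ is a nonzero multiple of $e^{s_1t}$ plus a decaying term. Hence $J'>0$ for all sufficiently long delays.
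- Take $d_1=\dots=d_4=q=0$, $q_1=q_2=c_0=\Sigma_0=1$ and a scalar $\mathsf A<0$. Then
$$
\Psi=\frac{\mathsf Ce^{2s}}{(\mathsf A^2-s^2)(\Delta_c\Delta_f)^\sim}\Big(\frac{\mathsf B(1+\mathsf C^2)}{-s-\mathsf A}-p\mathsf C\Big).
$$
Its only possible pole in the left half-plane is $\mathsf A$. If $\mathsf B(1+\mathsf C^2)+2p\mathsf{AC}\ne0$, the residue theorem gives $J'(D)=ce^{2\mathsf AD}>0$ for every $D$.

### B. Reaction-Diffusion and ODE Plants

Consider

$$
u_t=u_{xx}+\lambda u+f(x)\dot W_1,\quad u_x(0,t)=0,\quad u_x(1,t)=U(t-D),\quad dY=u(1,t)\,dt+dW_2 .
$$

**Proposition 3.** Let $f\in H^1(0,1)$, with $\int_0^1f\cos(j\pi x)\,dx\ne0$ for all integers $j\ge0$ such that $j^2\pi^2\le\lambda$. Then Assumptions 1 and 2 hold with $\gamma=\frac12$. Under Assumption 3, $J'$ has finitely many zeros in $\mathcal D$.

*Proof.* This standard system is well posed on $L^2(0,1)$. Its eigenvalues $\lambda-j^2\pi^2$ are simple, and no eigenfunction vanishes at $x=1$. This gives Assumption 1. The cosine coefficients of $f$ are summable, so $H_1,G_1=O(1/|s|)$. Also, $G=\coth\sqrt{s-\lambda}\,/\sqrt{s-\lambda}$, so $\gamma=\frac12$.

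For large $|s|$ with $\pi/2\le|\arg s|\le3\pi/4$, the function $\Psi=\Theta^\sim\mathsf H\theta^\sim+K^\circ/m$ is analytic and $O(|s|^{-2})$. Rotating the tails of the inversion contour shows that $\kappa$ is real analytic on $(0,\infty)$. Under Assumption 3, it is not identically zero. ∎

The minimax regret is therefore of order $\log\log T$ on every closed interval that avoids these zeros. A strictly proper ODE plant with $G\not\equiv0$ satisfies Assumption 2 with $\gamma=1$. Under Assumptions 1 and 3, its minimax regret is always of order $\log T$.

## VII. Conclusion and Future Work

Under Assumptions 1–3, the minimax cost of an unknown input delay is bounded, doubly logarithmic or logarithmic. Batch least squares with certainty equivalence attains the correct order from one noisy measurement.

The first two regimes rely on the high-frequency response of the sensor: adding a first-order sensor lag gives $\gamma\ge1$ and a logarithmic regret. We have not determined the leading constants. Several inputs, additional unknown coefficients and reflection gains $\rho\ge1$ are also left for future work.

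## Appendix

We first record a projection estimate. Let $\Phi$ be analytic and $O(\langle s\rangle^{-2})$ on $|\operatorname{Re}s|<\epsilon$. Its inverse Fourier transform $\varphi$ decays exponentially and is Hölder continuous of order $9/10$. For $\ell\ge0$ and $\operatorname{Re}s\ge-\epsilon/3$,

$$
s\int_0^\infty\varphi(t+\ell)e^{-st}dt-\varphi(\ell)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}v=-\epsilon/2}\frac{v\Phi(v)e^{v\ell}}{s-v}\,dv=O\Big(\frac{\log(2+|s|)}{\langle s\rangle}\Big).\tag{A.1}
$$

The bound follows by splitting the integral at $|v|=|s|/2$ and $|v|=2|s|$.

### A. Proof of Lemma 1

Each of $G,H,G_i,H_i$ is the sum of a rational part with state matrix $A_u$ and a stable part. The stable parts belong to $\mathcal H$, and those of $G_0,H_0$ belong to $\mathcal H_2$ [22]. Multiplication by $m$ removes the unstable poles.

By Schur's formula, each scalar component of $\det(s-A_u)(HG_i-GH_i)$ is the determinant of $s-A_u$ bordered by two analytic rows and columns. It therefore has no unstable poles either. This proves the last group of assertions.

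At a zero of $m$, single-input controllability implies that $s-A_u$ has corank one. Its adjugate is then the product of a right and a left eigenvector. The Hautus tests show that $mG$, $mG_1$ and $mH$ are nonzero there.

Consequently,

$$
\Phi_f=mm^\sim(1+G_1G_1^\sim),\qquad \Phi_c=m^\sim m(1+H^\sim H)
$$

are bounded and analytic in a strip, and bounded below on the imaginary axis.

Since $\Phi_f=1+O(\langle s\rangle^{-2})$, we may define $\Delta_f$ as the exponential of the causal part of $\log\Phi_f$. Estimate (A.1) gives its stated properties. Let $\Delta_c$ be the real outer function with $|\Delta_c|^2=\Phi_c$ on the axis. The formula $\Delta_c(s)=\Phi_c(s)/\Delta_c(-s)$ extends it and its inverse boundedly across the axis.

Finally, choose a real vector $v$ such that $mG_1v$ has no zero in common with $m$. Interpolation gives $f_1,f_2\in\mathcal H$ with $f_1mG_1v+f_2m=1$. This yields a right inverse of $\theta$. The argument for $\Theta$ is the same. ∎

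### B. Proof of Lemma 2

(a) The variance is $\|\theta^*\varphi\|^2$, where the adjoint is taken on $L^2(\mathbb R_+)$. The operator $\theta$ is a contraction with a bounded right inverse.

(b) Extend $W$ independently to negative times. Let $\chi^-(t)$ and $\dot N^-$ be the contributions of this added noise to $F\dot W$ and $\theta\dot W$. Take $\varphi$ supported in $[0,t-\ell]$. The hypothesis on $F\theta^\sim$ says that the stationary covariance vanishes, that is,

$$
\operatorname{Cov}\Big(\chi(t),\int\varphi\,dN\Big)+\operatorname{Cov}\Big(\chi^-(t),\int\varphi\,dN^-\Big)=0 .
$$

The second term is at most $Ce^{-\mu t}\|\varphi\|$ in modulus. By (a), the Gaussian projection of $\chi(t)$ onto $N|_{[0,t-\ell]}$ has standard deviation at most $Ce^{-\mu t}$.

(c) Put $F=\theta-(0,1)\in\mathcal H_2$, and let $r_0$ be the signal with transform $mG_0/\Delta_f$. Then $dN=dW_2+(\chi+r_0)\,dt$ with $\chi=F\dot W$. By the innovations theorem [25, Ch. 7], subtracting the conditional drift $r=r_0+\mathbb E[\chi(t)\mid\mathcal F_t]$ leaves an $\mathcal F_t$-Brownian motion. Since $F\theta^\sim=1-(m/\Delta_f)^\sim$ is anticausal, part (b) with $\ell=0$ gives the bound on $r$. ∎

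### C. Proof of Lemma 3

Write

$$
F^\circ=\frac{1+bK^\circ}{m}\,m\mathsf H+\frac{K^\circ m}{\Delta_c\Delta_f}\begin{pmatrix}HG_1-GH_1&H\\G_1&1\end{pmatrix}.
$$

Both terms belong to $\mathcal H$. The first is $O(\langle s\rangle^{-1})$ and the second is $O(\langle s\rangle^{-2})$, so $F^\circ\in\mathcal H_2$. By Assumption 2, $m\mathsf H\theta^\sim=O(\langle s\rangle^{-2})$ in a strip. Thus $\Psi=O(\langle s\rangle^{-2})$ there, and (A.1) applies to $\Psi$.

The contribution of $\kappa^\circ$ to $K_\ell$ is rational, has its only pole at $-1$, and is smooth in $\ell$. Hence $K_\ell\in\mathcal H$ and $sK_\ell-\kappa(\ell)m=O(\langle s\rangle^{-9/10})$.

Splitting the transform of $\kappa$ at $t=\ell$ gives (10). It follows that $P_\ell=(1+bK^\circ)/m+bS_\ell\in\mathcal H$. Since $m=1+O(\langle s\rangle^{-1})$, we obtain (11). Differentiating (9) and (10) gives (12). ∎

### D. Proof of Proposition 2

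Well-posedness follows by the method of characteristics, as in [2], and the generator has compact resolvent. Put $\tau=1/q_1+1/q_2$. Choose $\epsilon>0$ with $\rho e^{\epsilon\tau}<1$, and choose $s_0>0$ above the growth bound.

In the strip $-\epsilon\le\operatorname{Re}s\le s_0$, the transformed PDE has the fundamental matrix

$$
\operatorname{diag}\big(e^{(d_1-s)x/q_1},\ e^{(s-d_4)x/q_2}\big)+O(1/|s|).
$$

Indeed, a constant change of variables of the form $I+O(1/s)$ removes the coupling up to $O(1/s)$.

Consider the resolvent equation with forcing $(f_X,f_z,f_w)$ and undelayed input $U$. The ODE gives $X=(s-\mathsf A)^{-1}(\mathsf Bw(0)+f_X)$. The boundary condition at $x=1$ becomes

$$
\Pi(s)\,w(0)=c_0U+O\big(|f_X|/|s|+\|f_z\|+\|f_w\|\big),
$$

where

$$
\Pi(s)=e^{(s-d_4)/q_2}\big(1+pq\,e^{d_1/q_1+d_4/q_2-s\tau}\big)+O(1/|s|).
$$

For large $|s|$ in the strip, $|\Pi|\asymp1$. There the resolvent is bounded, $H_1$ and $G_1$ are $O(1/|s|)$, and

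$$
G=-pc_0e^{(d_1-s)/q_1}/\Pi+O(1/|s|).
$$

Thus $\gamma=0$. The Phragmén–Lindelöf principle extends the bounds on $sH_1$ and $sG_1$ to $\operatorname{Re}s\ge s_0$. This proves Assumption 2.

Only finitely many eigenvalues lie in $\operatorname{Re}s\ge-\epsilon$. On the spectral complement of those in $\operatorname{Re}s\ge0$, the resolvent is bounded on the right half-plane. The semigroup is therefore exponentially stable there, by the Gearhart–Prüss theorem [26].

It remains to check the Hautus conditions for $\operatorname{Re}s\ge0$. An eigenvector with $z(1)=0$ has $w(1)=0$, and hence $z=w=0$. Then $\mathsf CX=0$ and $\mathsf AX=sX$, so detectability gives $X=0$.

A left eigenvector $(\xi,\xi_z,\xi_w)$ solves a homogeneous linear ODE in $x$, with

$$
\xi^\top(s-\mathsf A)=q_1\xi_z(0)\mathsf C,\qquad \xi^\top\mathsf B=pq_1\xi_z(0)+q_2\xi_w(0),\qquad q_1\xi_z(1)=qq_2\xi_w(1).
$$

If it annihilates the input, then $\xi_w(1)=0$. Hence $\xi_z=\xi_w=0$, and stabilizability gives $\xi=0$. If it annihilates the noise, then $\xi=0$. Since $\mathsf C\ne0$, we get $\xi_z(0)=\xi_w(0)=0$, so the eigenvector again vanishes. ∎
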